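# Softmax Rounding of Semidefinite Programs with Applications to Two-Variable Linear Equations mod p

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andersson, Engebretsen and Håstad proved that systems of linear equations mod $p$, with at most two variables per equation, can be approximated in randomized polynomial time within $(1-\kappa(p))p$ for some $\kappa(p)>0$. We give a short proof of this theorem, with $\kappa(p)=1/34$ for every $p$. The proof applies to arbitrary nonnegatively weighted constraints on at most two variables over a domain of size $m\ge2$, and gives the ratio $m-(m-1)/17$. We round the standard semidefinite program with probabilities that are exponential in a Gaussian projection, and analyze the rounding by one application of Jensen's inequality. The same lemma gives the ratio $6m/\ln m$, and hence a short proof of a theorem of Kindler, Kolla and Trevisan.

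## 1 Introduction

A random assignment satisfies a solvable linear equation mod $p$ with probability at least $1/p$, so guessing approximates a system of such equations within $p$. For $p=2$ and two variables per equation, the semidefinite programming method of Goemans and Williamson [5] does better. The main theorem of Andersson, Engebretsen and Håstad [2, Theorem 14] is that guessing can be beaten for every prime $p$. Their randomized algorithm has ratio $p-\Theta(p^{-12})$ for general equations in at most two variables. For equations of the forms $x_i-x_j=c$ and $x_i=c$ they obtain $(1-10^{-8})p$.

In this paper we prove both statements, with better constants, by a single argument. We show that nonnegatively weighted constraints on at most two variables, over any domain of size $m\ge2$, can be approximated in randomized polynomial time within
$$m-\frac{m-1}{17}\le\Bigl(1-\frac1{34}\Bigr)m .$$
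Composite moduli and finite fields are special cases. For linear equations mod a prime, the existence of some constant $\kappa>0$ independent of $p$ already follows by combining the results of [6] and [9]. Our contribution is the proof. The hardness results of [2] are a separate matter, and we do not treat them.

The usual roundings select the largest Gaussian projection, compare projections to a threshold, or use them as probabilities after truncation. Their analyses over general domains then call for Gaussian tail estimates. We instead multiply the probability of each value by the exponential of its projection and normalize. The resulting probabilities are always legal, and their correlations can be bounded in a few lines. Consequently the proof has no tail estimates and no truncation errors. It also needs no separate treatment of small $p$, of nearly satisfiable instances, or of equations in one variable.

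## 2 Preliminaries

Throughout, $D$ is a set of size $m\ge2$, and $x_1,\dots,x_n$ are variables taking values in $D$. By adding an unused variable we may assume that $n\ge2$.

**Definition 1.** An instance of Max 2-CSP over $D$ is a list of constraints with nonnegative weights, each depending on at most two variables. The weight $\operatorname{val}(x)$ of an assignment $x$ is the total weight of the constraints it satisfies, and $\operatorname{opt}$ is the largest such weight. Max 2-Lin mod $m$ is the special case where $D=\boldsymbol Z_m$ and the constraints are linear equations.

**Definition 2.** A randomized algorithm *approximates* a problem *within* $C$ if, on every instance, it outputs an assignment of expected weight at least $\operatorname{opt}/C$. Polynomial time means polynomial in $m$ and the size of the instance.

As in [14], we replace the constraints by conjunctions. For each constraint, choose $i<j$ such that it depends on no variables other than $x_i$ and $x_j$. Then add its weight to a number $w_{ia,jb}$, initially zero, for every pair $(a,b)\in D^2$ that satisfies it. This gives
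$$\operatorname{val}(x)=\sum w_{ia,jb}\,\mathbf 1[x_i=a,\ x_j=b],\qquad w_{ia,jb}\ge0. \tag{1}$$
Every sum involving $w_{ia,jb}$ ranges over all $i<j$ and all $a,b\in D$. We use nothing about the constraints beyond (1).

### 2.1 Earlier work

The algorithm of [2] represents a variable by $p-1$ constellations of $p$ vectors each. Every constellation votes for a value through its largest Gaussian projection. The analysis reduces to nearly satisfiable instances and bounds the gap between the two largest projections.

Engebretsen and Guruswami [4] obtained a nontrivial approximation for a generalization of two-variable linear inequations. Håstad [6] then proved that every two-variable constraint satisfaction problem allows one. For equations mod $p$ his theorem gives $\kappa(p)=\Omega(1/(p\log p))$. His rounding perturbs the uniform distribution by a term linear in a Gaussian vector. This term must be cut off when it is large, and the resulting error must be estimated.

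For Max 2-CSP, Serna, Trevisan and Xhafa [13] obtained the ratio $m$ by linear programming. Kindler, Kolla and Trevisan [9] obtained $O(m/\log m)$, which beats $m$ once $m$ is large enough. They start from the observation that choosing values with probability proportional to the lengths of their vectors already gives the ratio $m$. We start from the same observation.

Our analysis borrows its key step from information theory. Yassaee, Aref and Gohari [15] decode by sampling in proportion to likelihood, and bound the success probability by applying Jensen's inequality to $1/(xy)$. Lemma 2 applies this device to Gaussian likelihoods. We have not seen it used to round semidefinite programs. The change of Gaussian measure in that lemma is classical, and was recently used by Bakshi [3] to analyze a different rounding for Boolean constraints. The estimate (9) is the argument behind Hoeffding's lemma [7].

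### 2.2 Our construction

We use the standard relaxation, with a vector $v_0$ and one vector $v_{ia}$ for each variable $x_i$ and value $a\in D$:
$$\begin{array}{ll}
\text{maximize} & \displaystyle\sum w_{ia,jb}\,\langle v_{ia},v_{jb}\rangle\\[4pt]
\text{subject to} & \|v_0\|=1,\\
& \sum_a v_{ia}=v_0\quad\text{for all } i,\\
& \langle v_{ia},v_{ib}\rangle=0\quad\text{for all } i \text{ and all } a\ne b.
\end{array}\tag{2}$$
An assignment $x$ gives the feasible solution $v_{ia}=\mathbf 1[x_i=a]\,v_0$, of value $\operatorname{val}(x)$. Hence the optimum of (2) is at least $\operatorname{opt}$. We work with an optimal solution and exact arithmetic, and return to precision in Remark 1.

As is customary (see, for instance, [12]), we separate the component of each vector along $v_0$ from the rest. Put
$$\mu_{ia}=\|v_{ia}\|^2,\qquad u_{ia}=v_{ia}-\mu_{ia}v_0,\qquad \ell_i=\sum_a\|u_{ia}\|.$$

**Lemma 1.** *For every feasible solution to (2) and all $i,j,a,b$,*
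$$\sum_c\mu_{ic}=1,\qquad\sum_c u_{ic}=0,\qquad \ell_i\le\sqrt{m-1}, \tag{3}$$
$$\langle v_{ia},v_{jb}\rangle=\mu_{ia}\mu_{jb}+\langle u_{ia},u_{jb}\rangle. \tag{4}$$

*Proof.* The constraints give $\langle v_{ia},v_0\rangle=\sum_c\langle v_{ia},v_{ic}\rangle=\mu_{ia}$. Summing over $a$ proves the first equality in (3), and the second follows from the first. We also get $u_{ia}\perp v_0$, which implies (4) and $\|u_{ia}\|^2=\mu_{ia}-\mu_{ia}^2$. Two applications of the Cauchy–Schwarz inequality now give
$$\ell_i^2\le m\sum_c\|u_{ic}\|^2=m-m\sum_c\mu_{ic}^2\le m-1.\qquad\square$$

The two terms of (4) can be rounded separately. Choosing $x_i=a$ with probability $\mu_{ia}$ recovers the first term exactly. Choosing $x_i=a$ with probability $\|u_{ia}\|/\ell_i$ recovers the second within a factor $m-1$. Together these give the ratio $1+(m-1)=m$. It is therefore enough to improve the second rounding by any constant factor.

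## 3 Our algorithm

We first analyze a general rounding procedure, and then apply it to the vectors $u_{ia}$.

### 3.1 Softmax rounding

Let $g$ be a standard Gaussian vector in $\boldsymbol R^N$. For $z\in\boldsymbol R^N$ define
$$L_z=\exp\bigl(\langle g,z\rangle-\|z\|^2/2\bigr).$$
As a function of $g$, this is the density of $\mathrm N(z,I)$ with respect to $\mathrm N(0,I)$. In particular $\mathrm E[L_z]=1$. Expanding $\|z+z'\|^2$ shows that
$$L_zL_{z'}=e^{\langle z,z'\rangle}L_{z+z'}. \tag{5}$$

**Algorithm 1.** The input is, for each $i$, a probability distribution $(r_{ia})_a$ on a finite set of values and a vector $z_{ia}$ for each value $a$. Draw one standard Gaussian vector $g$. Then, independently for each $i$, set $x_i=a$ with probability
$$\frac{r_{ia}L_{z_{ia}}}{S_i},\qquad\text{where}\quad S_i=\sum_c r_{ic}L_{z_{ic}}.$$

**Lemma 2.** *Fix $i\ne j$ and values $a,b$. Put $h=z_{ia}+z_{jb}$, and put $M_k=\sum_c r_{kc}\,e^{\langle z_{kc},h\rangle}$ for $k\in\{i,j\}$. Then the output of Algorithm 1 satisfies*
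$$\Pr[x_i=a,\ x_j=b]\ \ge\ \frac{r_{ia}r_{jb}\,e^{\langle z_{ia},z_{jb}\rangle}}{M_iM_j}. \tag{6}$$

*Proof.* Write $\mathrm E_h[F]=\mathrm E[L_hF]$ for the expectation of $F$ when $g$ is drawn from $\mathrm N(h,I)$. By (5), $\mathrm E_h[L_z]=e^{\langle z,h\rangle}$, so $\mathrm E_h[S_k]=M_k$. Using (5) once more,
$$\Pr[x_i=a,\ x_j=b]
=r_{ia}r_{jb}\,\mathrm E\!\left[\frac{L_{z_{ia}}L_{z_{jb}}}{S_iS_j}\right]
=r_{ia}r_{jb}\,e^{\langle z_{ia},z_{jb}\rangle}\,\mathrm E_h\!\left[\frac1{S_iS_j}\right].$$
The function $1/(xy)=e^{-\ln x-\ln y}$ is convex for $x,y>0$. By Jensen's inequality, the last expectation is at least $1/(M_iM_j)$. □

Suppose that the vectors $z_{ia}$ have squared length $s$. For parallel vectors, the numerator of (6) gains a factor $e^s$ over independent rounding. If the vectors of each variable average to zero, the denominator costs only $e^{O(s^2)}$. A small constant $s$ thus gives a net gain, and we take $s=1/8$.

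### 3.2 General constraints

**Algorithm 2.** Solve (2), construct the following two assignments, and output the one of larger weight.

1. Independently for each $i$, set $x_i=a$ with probability $\mu_{ia}$.
2. Obtain $y$ by running Algorithm 1 with
$$r_{ia}=\frac{\|u_{ia}\|}{\ell_i},\qquad z_{ia}=\frac1{\sqrt8}\cdot\frac{u_{ia}}{\|u_{ia}\|}. \tag{7}$$
If $u_{ia}=0$ take $z_{ia}=0$, and if $\ell_i=0$ take $(r_{ia})_a$ uniform.

**Lemma 3.** *For all $i\ne j$ and all $a,b\in D$,*
$$\Pr[y_i=a,\ y_j=b]\ \ge\ \frac{e^{1/16}}{m-1}\,\langle u_{ia},u_{jb}\rangle. \tag{8}$$

*Proof.* We may assume that $\langle u_{ia},u_{jb}\rangle>0$. Let $\rho\in(0,1]$ be the cosine of the angle between these two vectors, and use the notation of Lemma 2.

For $k\in\{i,j\}$, the numbers $t_c=\langle z_{kc},h\rangle$ lie in $[-\frac14,\frac14]$. They satisfy $\sum_c r_{kc}t_c=0$, because $\sum_c u_{kc}=0$. On this interval convexity gives $e^t\le\cosh\frac14+4t\sinh\frac14$. Since $\cosh t\le e^{t^2/2}$, we obtain
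$$M_k=\sum_c r_{kc}e^{t_c}\le\cosh\tfrac14\le e^{1/32}. \tag{9}$$

Next, $\rho\le e^{\rho-1}\le e^{(\rho-1)/8}$, so $e^{\langle z_{ia},z_{jb}\rangle}=e^{\rho/8}\ge e^{1/8}\rho$. Lemma 2 therefore gives
$$\Pr[y_i=a,\ y_j=b]\ \ge\ e^{1/16}\,r_{ia}r_{jb}\,\rho\ =\ e^{1/16}\,\frac{\langle u_{ia},u_{jb}\rangle}{\ell_i\ell_j},$$
and $\ell_i\ell_j\le m-1$ by (3). □

The main theorem follows by summing over the conjunctions.

**Theorem 4.** *For every $m\ge2$,* Max 2-CSP *with nonnegative weights over a domain of size $m$ can be approximated within $m-(m-1)/17$ in randomized polynomial time.*

*Proof.* Let $W$ be the expected weight of the output of Algorithm 2. By (1) and Lemma 3,
$$W\ge\mathrm E[\operatorname{val}(x)]=\sum w_{ia,jb}\,\mu_{ia}\mu_{jb},$$
$$W\ge\mathrm E[\operatorname{val}(y)]\ge\frac{e^{1/16}}{m-1}\sum w_{ia,jb}\,\langle u_{ia},u_{jb}\rangle.$$
By (4), the two sums add up to the objective function of (2). Hence
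$$\operatorname{opt}\le\sum w_{ia,jb}\,\langle v_{ia},v_{jb}\rangle\le\bigl(1+e^{-1/16}(m-1)\bigr)W. \tag{10}$$
Since $e^{1/16}>17/16$, the last factor is less than $m-(m-1)/17$. □

**Corollary 5.** *For every integer $p\ge2$, prime or not,* Max 2-Lin mod $p$ *can be approximated within $(1-\frac1{34})p$ in randomized polynomial time. The same holds for linear equations in at most two variables over any finite field or Abelian group with $p$ elements.*

*Proof.* Apply Theorem 4 with $m=p$, and note that $p-1\ge p/2$. □

*Remark 1.* The second inequality in (10) holds for every feasible solution to (2). The program can be solved within an additive error $\varepsilon$ in time polynomial in its size and $\log(1/\varepsilon)$ [1]. Since $\operatorname{opt}\ge\max w_{ia,jb}$, we can make this error any small constant fraction of $\operatorname{opt}$. For every $m$, the ratio in Theorem 4 exceeds the factor in (10) by a factor of at least $1.0008$. This margin absorbs the error, as well as that of sampling with finite precision.

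Dividing the computed value of (2) by the factor in (10) also gives, without randomness, a number between $\operatorname{opt}/(m-\frac{m-1}{17})$ and $\operatorname{opt}$. This is the numerical estimate required by the definition of approximation in [2].

## 4 Large domains and comparison to the algorithm of Kindler, Kolla and Trevisan

This section is not needed for Theorem 4. The algorithm of [9] lists the values whose projections exceed certain thresholds, and picks one of them at random. Its analysis must show both that the right values enter the lists and that the lists stay short after conditioning on this event. The numerator and denominator of (6) play these two roles. To recover their theorem we only have to change the input to Algorithm 1.

**Theorem 6.** *For every $m\ge2$,* Max 2-CSP *with nonnegative weights over a domain of size $m$ can be approximated within $6m/\ln m$ in randomized polynomial time.*

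*Proof.* Solve (2) and put $s=\frac14\ln m$. Let $\hat v_{ia}=v_{ia}/\|v_{ia}\|$, or $\hat v_{ia}=0$ if $v_{ia}=0$. Run Algorithm 1 with
$$r_{ia}=\|v_{ia}\|/\sqrt m,\qquad z_{ia}=\sqrt s\,\hat v_{ia}\qquad(a\in D).$$
By the Cauchy–Schwarz inequality, $\sum_a r_{ia}\le1$. Give the remaining probability to an extra value $*$ with $z_{i*}=0$. A variable that receives $*$ is afterwards assigned an arbitrary element of $D$, which can only increase the probabilities below.

Fix $i\ne j$ and $a,b\in D$. For $k\in\{i,j\}$ and $c\in D$, put $t_c=\langle\hat v_{kc},\hat v_{ia}+\hat v_{jb}\rangle$. The nonzero vectors $\hat v_{kc}$, $c\in D$, are orthonormal, so $\sum_c t_c^2\le4$. For $|t|\le2$, convexity gives
$$e^{st}-1\le\tfrac12|t|\,(e^{2s}-1)\le\tfrac12|t|\sqrt m.$$
Using $\sum_c\|v_{kc}\|^2=1$ and the Cauchy–Schwarz inequality, we get
$$M_k=1+\sum_{c\in D}r_{kc}\bigl(e^{st_c}-1\bigr)\le1+\frac12\sum_{c\in D}\|v_{kc}\|\,|t_c|\le2.$$
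Let $\rho=\langle\hat v_{ia},\hat v_{jb}\rangle$. Since $e^{t}\ge et$ for all real $t$, Lemma 2 gives
$$\Pr[x_i=a,\ x_j=b]\ \ge\ \frac{\|v_{ia}\|\,\|v_{jb}\|\,e^{s\rho}}{4m}\ \ge\ \frac{e\ln m}{16m}\,\langle v_{ia},v_{jb}\rangle.$$
Summing with the weights $w_{ia,jb}$ proves the theorem, since $16/e<6$. The margin covers precision as in Remark 1. □

## 5 Conclusions

The single inequality (6) gives the ratio $(1-\frac1{34})p$ for Max 2-Lin mod $p$, for every $p\ge2$. It also gives the ratio $6m/\ln m$ for Max 2-CSP with nonnegative weights.

As explained in [9], the results of [8] imply that the order $m/\log m$ is optimal under the Unique Games Conjecture, a proof of which has recently been announced [10]. Our constants were chosen to keep the calculations short, and for $p=2$ the algorithm is much weaker than that of [5]. The optimal constants are in principle described by the theory of Raghavendra [11], and it would be interesting to know how close softmax rounding can come to them.
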